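\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}

\title{Practical Learnability under Arbitrary Sampling:\\ A Sharp Time--Memory Limit for Training Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

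\begin{document}
\maketitle

\begin{abstract}
Conjugate learning theory asks which tasks a learner of finite capacity can solve from a finite sample. We study this question in a standard model of feature learning, where a smooth deep network with $K$ Gaussian first-layer neurons labels $n\sim\alpha d$ Gaussian inputs in dimension $d$. The learner may be any algorithm that keeps $o(d^2)$ bits, a vanishing fraction of the dataset, and reads $O(n)$ examples in total. Its computation is unrestricted, and it chooses each example adaptively. We prove lower bounds on its weight error and on its test risk under Fenchel--Young losses. The bounds are governed by the recursion $V\mapsto(I+\alpha\cE(V))^{-1}$, where $\cE(V)$ is the gradient energy of a smoothed loss. This recursion is the state evolution of approximate message passing. Whenever its limit is stable, the bounds are exact, so message passing is optimal among all such algorithms. This includes hard phases, in which the data suffice for much better prediction. As an application, we exhibit a small tanh network that can be learned from $O(d)$ examples if either resource constraint is lifted, but cannot be predicted better than chance when both are imposed. To our knowledge, this is the first lower bound that reaches the message passing threshold for general algorithms with random access to the examples. It uses no complexity assumption.
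\end{abstract}

\section{Introduction}

Deep networks are trained by algorithms that hold little more than the model in memory and consult each stored example a few times. Qi~\cite{Qi} proposed conjugate learning theory as an account of what such training can achieve. That theory starts from a notion of \emph{practical learnability}, measures progress by \emph{gradient energy}, and bounds the risk from below by a \emph{generalized conditional entropy}. This paper combines the three ideas into a sharp limit that applies to every training algorithm.

\subsection{The learnability puzzle}

In~\cite{Qi}, the Pitman--Darmois--Koopmans theorem is used to single out exponential families as the practically learnable distributions. This criterion cannot tell classification tasks apart, because a label distribution on a finite set always belongs to such a family. The accompanying bound by $\Ent_\Phi(Y|X)$ takes no account of the learner's resources. It remains to determine which part of the information in the sample is within reach of training.

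For networks with Gaussian data, statistical physics offers a precise prediction: efficient learners reach the error of approximate message passing (AMP) and go no further~\cite{Aubin,Barbier,Troiani}. In a \emph{hard phase}, this error exceeds the Bayes error. The prediction is a theorem for first-order methods with a bounded number of iterations~\cite{CMW,MWu}. Those results prescribe the form of the algorithm, rather than only its resources.

\subsection{The sampling obstacle}

Memory lower bounds do apply to algorithms of any form~\cite{Raz,SSV,DH}. They assume, however, that examples arrive in a stream, once or in a repeated fixed order. The usual multi-pass argument cuts the stream into blocks and counts the bits carried between blocks.

Training does not respect such a partition. Mini-batch stochastic gradient descent (SGD) samples at random, and methods such as importance sampling and hard-example mining choose examples using the current model. A learner with $b$ bits can then switch blocks $\Theta(n)$ times and carry $\Theta(nb)$ bits between them. As soon as $b\ge d$, this is as large as the dataset, and the count yields nothing. A learner with adaptive access is a general branching program, a model in which lower bounds are much harder to obtain~\cite{Ajtai,BSSV}.

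\subsection{Toward an exact criterion}

We bound the gradient of the log-posterior given what the learner knows. The argument has three steps.
\begin{enumerate}
\item \textbf{Locality.} Given a few snapshots of the memory, a typical example is constrained only by the small fraction of examples read at about the same times.
\item \textbf{Gaussian uncertainty.} If these neighbors leave uncertainty $V$ in the weights, they leave \emph{Gaussian} uncertainty of covariance at least $V$ in the pre-activation of the example. This holds although the learner has already seen the example.
\item \textbf{Additivity.} Each example then contributes at most $\cE(V)$ on average to the Fisher information, and the contributions add. If $V\prec(I+\alpha\cE(V))^{-1}$, the uncertainty $V$ survives the next stage of the computation.
\end{enumerate}

\subsection{Main contributions}

\begin{enumerate}
\item We prove lower bounds on weight error and test risk for every learner with $O(n)$ adaptive reads and $o(d^2)$ bits of memory. (Section~\ref{sec:limits})
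\item We show that these bounds are exact whenever the limit of state evolution is stable. Among the sample ratios at which AMP gains information about every direction of the first layer, this excludes at most countably many. (Section~\ref{sec:limits})
\item We give an explicit network for which both learning and empirical risk minimization require superlinearly many reads or quadratic memory. (Section~\ref{sec:limits})
\item We prove a cavity lemma for priors that depend on the data through $o(d^2)$ bits, and a Fisher information bound that remains sharp under overlapping, adaptive reads. (Section~\ref{sec:mechanism})
\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:pre} collects notation and standard lemmas. Section~\ref{sec:framework} defines the data model and the learners. Section~\ref{sec:limits} states the main results (Contributions 1--3), and Section~\ref{sec:mechanism} presents the tools behind them (Contribution 4). Section~\ref{sec:related} discusses earlier work. All proofs are in the Appendix.

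\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

\subsubsection{Asymptotics and matrices}
\begin{itemize}
\item Limits are taken as $d\to\infty$, and constants do not depend on $d$. For random variables, $A\le B+o_1(d)$ means $\E(A-B)_+=o(d)$. This relation is preserved by conditional expectation.
\item The symbols $\preceq$ and $\prec$ denote the semidefinite order. The projection onto the orthogonal complement of a subspace $S$ is $P_S^\perp$.
\item For an index set $J$, the matrix $X_J$ consists of the corresponding rows of $X$, and $X_{-J}$ of the remaining rows. Vectors are treated in the same way.
\end{itemize}

\subsubsection{Gaussian smoothing and losses}
\begin{itemize}
\item For a bounded function $f$ on $\R^K$, put $f_V(\omega)=\E f(\omega+V^{1/2}\xi)$, where $\xi\sim N(0,I_K)$. For functions of several arguments, the smoothing acts on the argument $z\in\R^K$.
\item The law of a vector or matrix with independent $N(0,1/d)$ entries is $\gamma$. We write $\KL(Z)$ for the relative entropy of the law of $Z$ with respect to $\gamma$.
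\item A \emph{generating function} is a continuous convex function $\Phi$ on the probability simplex over the label set. Its Fenchel--Young loss~\cite{Blondel} is $d_\Phi(q,\nu)=\Phi(q)+\Phi^*(\nu)-\langle q,\nu\rangle\ge0$. Labels are identified with one-hot vectors. As in~\cite{Qi},
\[
\Ent_\Phi(Y|W)=\E\Phi(Y)-\E\Phi(\E[Y|W]).
\]
\end{itemize}

\subsection{Supporting lemmas}

\begin{lemma}[Information inequalities~\cite{Stam,BGL}]\label{lem:info}\leavevmode
\begin{enumerate}
\item \textbf{Stam's inequality, support form.} If $u\in H^1(\R^d)$ vanishes outside a set of volume $(2\pi ew)^{d/2}$, then $4\int\|\nabla u\|^2\ge(d/w)\int u^2$.
\item \textbf{Entropy duality.} For bounded $f$, we have $\E f(Z)\le\KL(Z)+\log\int e^f\,d\gamma$.
\item \textbf{Log-Sobolev and de Bruijn inequalities.} If $Z$ has density $f$ with respect to $\gamma$, put $\mathcal J(Z)=d^{-1}\E\|\nabla\log f(Z)\|^2$. Then $\KL(Z)\le\mathcal J(Z)/2$. If $\Xi\sim\gamma$ is independent of $Z$ and $0<\tau<1$, then $\mathcal J(\sqrt{1-\tau}\,Z+\sqrt\tau\,\Xi)\le2\KL(Z)/\tau$.
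\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian matrices~\cite{Vershynin}]\label{lem:rip}
Let $X\sim\gamma$ be an $n\times d$ matrix with $n/d\to\alpha$. Every moment of $\|X\|_{\op}$ is bounded. For sufficiently small $\epsilon>0$, with probability tending to one,
\[
\max_{|J|\le\epsilon d}\|X_JX_J^\top-I\|_{\op}\le C_\alpha\sqrt{\epsilon\log(1/\epsilon)}.
\]
\end{lemma}

\section{Finite-capacity learning framework}\label{sec:framework}

This section specifies the tasks, the learners, and the quantity that determines the limit of learning.

\subsection{Data model}

\begin{assumption}\label{ass}
The integer $K$, the finite label set $\cY$ and the conditional law $p(y|z)$, $z\in\R^K$, are fixed. We have $p\ge p_{\min}>0$, and each $p(y|\cdot)$ is $C^2$ with bounded first and second derivatives. The weight matrix $\Theta\in\R^{d\times K}$ has independent $N(0,1)$ entries. Given $\Theta$, the examples are independent, with
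\[
x_i\sim N(0,I_d/d),\qquad z_i=\Theta^\top x_i,\qquad y_i\sim p(\cdot|z_i),\qquad 1\le i\le n,
\]
where $n/d\to\alpha\in(0,\infty)$. The matrix with rows $x_i^\top$ is $X$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. It covers every tanh or sigmoid network of fixed depth with $K$ first-layer neurons and a softmax output. The upper layers are absorbed into $p$, which the learner is allowed to know.

\subsection{Formal definition of a practical learner}

\begin{definition}[Practical learner]
A learner with $N$ reads and $b$ bits has a state in $\{0,1\}^b$, starts from a fixed state, and has free access to all labels. At each of $N$ steps, it chooses an index $i$ as a function of its state and the labels, reads $x_i$ exactly, and moves to a new state. The choices and transitions are arbitrary measurable functions, which may depend on the step. The output is any measurable function of the final state and the labels. A sequence of learners is \emph{practical} if $N=O(n)$ and $b=o(d^2)$.
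\end{definition}

The definition includes SGD, Adam and any other optimizer, run for a bounded number of epochs with any rule for choosing examples. The student may have any architecture, provided its parameters and the optimizer state fit in $o(d^2)$ bits. Independent random seeds are also allowed: our bounds hold for every sequence of deterministic learners, and hence uniformly over the seed.

\subsection{Key quantities for analysis}

For $0\prec V\preceq I$, consider the low-dimensional experiment
\[
\omega_V\sim N(0,I-V),\qquad z=\omega_V+V^{1/2}\xi,\qquad Y\sim p(\cdot|z),
\]
where $\xi\sim N(0,I_K)$ is independent of $\omega_V$. Here $\omega_V$ represents the known part of a pre-activation. The law of $Y$ given $\omega_V$ is $p_V(\cdot|\omega_V)$.

\begin{definition}[Gradient energy and barriers]
The \emph{gradient energy matrix} of the smoothed loss $-\log p_V$, and the associated map, are
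\[
\cE(V)=\E\bigl[\nabla\log p_V(Y|\omega_V)\,\nabla\log p_V(Y|\omega_V)^\top\bigr],
\qquad F_\alpha(V)=(I+\alpha\cE(V))^{-1}.
\]
A \emph{barrier} is a matrix $V$ with $0\prec V\prec F_\alpha(V)$.
\end{definition}

Since $\nabla\log p_V(Y|\omega_V)=\E[\nabla\log p(Y|z)\mid Y,\omega_V]$, the function $\cE$ is bounded and non-increasing. It is also continuous. The sequence
\[
V^{(0)}=I,\qquad V^{(t+1)}=F_\alpha(V^{(t)})
\]
therefore decreases to a fixed point $V_*=V_*(\alpha)\succ0$. We call $V_*$ \emph{stable} if it is a limit of barriers. For $K=1$, the condition $F_\alpha'(V_*)<1$ suffices.

The following known result is used only to show that our lower bound is attained.

\begin{lemma}[State evolution of AMP~\cite{JM,Aubin,GB,Troiani}]\label{lem:se}
Let $W^0=0$ and $H^{-1}=0$. Define
\begin{gather*}
\Omega^t=XW^t-H^{t-1}V^{(t)},\qquad H^t_i=\nabla\log p_{V^{(t)}}(y_i|\Omega^t_i),\\
W^{t+1}=\bigl(X^\top H^t+\alpha W^t\cE(V^{(t)})\bigr)V^{(t+1)},
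\end{gather*}
where the subscript $i$ denotes a row. For each fixed $t$, both $(W^t)^\top W^t/d$ and $(W^t)^\top\Theta/d$ converge to $I-V^{(t)}$ in probability.
\end{lemma}

\section{Fundamental limits of practical learnability}\label{sec:limits}

We first state the lower bound, then show when it is exact, and finally apply it to a concrete network.

\subsection{Resource-determined lower bounds}

\begin{theorem}[No practical learner crosses a barrier]\label{thm:main}
Let $V$ be a barrier. Every practical learner satisfies the following bounds.
\begin{enumerate}
\item If it outputs a subspace $S\subseteq\R^d$ of dimension $o(d)$, then
\[
\Pr\bigl(\Theta^\top P_S^\perp\Theta\succeq dV\bigr)\to1.
\]
In particular, every output $\hat\Theta\in\R^{d\times K}$ satisfies $\|\hat\Theta-\Theta\|_F^2\ge d\tr V$ with probability tending to one.
\item If it outputs a predictor $f$, and $(x,y)$ is a fresh example, then for every generating function $\Phi$,
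\[
\liminf_{d\to\infty}\E\,d_\Phi(y,f(x))\ge\Ent_\Phi(Y|\omega_V).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Part~1 applies to the span of the first-layer weights of any student with $o(d)$ first-layer neurons, so it is unaffected by permutations or sign changes of neurons. Part~2 places no restriction on the predictor. It raises the data-determined floor $\Ent_\Phi(Y|z)$ by the relative information loss, in the sense of~\cite{Qi}, of seeing $\omega_V$ in place of $(\omega_V,z)$.

\subsection{Optimality of message passing}

\begin{corollary}[The exact limit]\label{cor:opt}
If $V_*$ is stable, then
\[
\inf\,\liminf_{d\to\infty}\frac1d\E\|\hat\Theta-\Theta\|_F^2=\tr V_*,
\qquad
\inf\,\liminf_{d\to\infty}\E\,d_\Phi(y,f(x))=\Ent_\Phi(Y|\omega_{V_*}),
\]
where the infima range over practical learners. Both infima are approached by AMP with $O(d\log d)$ bits and cyclic reads. Among the values of $\alpha$ with $V_*(\alpha)\prec I$, at most countably many give an unstable $V_*$.
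\end{corollary}

The proof is given in Appendix~\ref{app:opt}. Adaptive selection of examples may speed up training, but it cannot improve this limiting error. Increasing the memory from $O(d\log d)$ to $d^{1.99}$ bits cannot improve it either.

\subsection{A network that is learnable but not practically learnable}

Let $K=3$ and $\cY=\{\pm1\}$, and consider the network with two hidden layers
\begin{equation}\label{eq:net}
\varphi(z)=\sum_{\varsigma\in\{\pm1\}^3}\varsigma_1\varsigma_2\varsigma_3
\tanh\Bigl(\sum_{j=1}^3\varsigma_j\tanh z_j\Bigr),
\qquad p(y|z)=\frac1{1+e^{-y\varphi(z)}}.
\end{equation}
Risks in this subsection refer to the cross entropy loss. Let $H_0=H(Y|z)$ be the limiting risk of the true network, and let $\mathcal B$ be the set of students of the same form whose first layer has squared Frobenius norm at most $6d$.

\begin{corollary}[A time--memory tradeoff]\label{cor:example}
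For the network~\eqref{eq:net}, we have $H_0<\log2$. For every $\alpha$, every practical learner has expected test risk at least $\log2-o(1)$. For each $\eta>0$ and all sufficiently large $\alpha$, the following also hold for large $d$.
\begin{enumerate}
\item Expected test risk at most $H_0+\eta$ is attainable with $n$ reads and $O(d^2\log d)$ bits. It is also attainable with $e^{O(d)}$ reads and $O(d)$ bits.
\item The expected minimum of the empirical risk over $\mathcal B$ is at most $H_0+\eta$. Every practical learner with output in $\mathcal B$ has expected empirical risk at least $\log2-\eta$.
\end{enumerate}
\end{corollary}

The proof is given in Appendix~\ref{app:example}. Part~1 shows that both resource constraints in Theorem~\ref{thm:main} are needed and that the memory exponent $2$ is optimal. Part~2 is a limit on trainability itself, valid for every optimizer, batch size and sampling rule within those constraints.

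\section{The mechanism behind the bound}\label{sec:mechanism}

This section develops the three steps of the argument. Fix a barrier $V$. Choose $\delta>0$ so that the matrices $V_j=e^{j\delta}V$ satisfy $V_5\prec F_\alpha(V)$. Choose a finite net $\cN$ of unit vectors in $\R^K$ such that
\begin{equation}\label{eq:netchoice}
0\preceq B\preceq2I\ \text{ and }\ a^\top Ba\ge a^\top V_1a\ \text{ for all }a\in\cN
\quad\Longrightarrow\quad B\succeq V.
\end{equation}
Put $\Vol_j(a)=(2\pi e\,a^\top V_ja)^{d/2}$, so that $\Vol_{j+1}(a)=e^{\delta d/2}\Vol_j(a)$.

\subsection{Gradient energy and hidden weights}

\begin{definition}[Hidden weights]
A \emph{record} is a measurable function $R$ of the dataset. The weights are \emph{$j$-hidden} from $R$ if $\Pr(\Theta a\in B_R)\to0$ for every $a\in\cN$ and every measurable choice of a set $B_R\subseteq\R^d$ of volume at most $\Vol_j(a)$.
\end{definition}

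For $a\in\cN$, define
\[
c=\frac{F_\alpha(V)a}{a^\top F_\alpha(V)a},\qquad
s(y,z)=c^\top\nabla\log p(y|z),\qquad
\Gamma=X^\top s-\Theta c,
\]
where in the last formula $s$ is the vector with entries $s_i=s(y_i,z_i)$. Then $a^\top c=1$ and
\begin{equation}\label{eq:slack}
\|c\|^2+\alpha c^\top\cE(V)c=\frac1{a^\top F_\alpha(V)a}<\frac1{a^\top V_5a}.
\end{equation}
The vector $\Gamma$ is the gradient of the log-posterior given all the data, multiplied by $c$. Its conditional mean given $(\Theta,R)$ is the corresponding gradient for the posterior given $R$.

\begin{lemma}[Small gradients hide the weights]\label{lem:hide}
Let $R$ be a record. Suppose that for each $a\in\cN$ there is $0<\lambda<1/(a^\top V_5a)$ with
\[
\|\E[\Gamma\mid\Theta,R]\|^2\le\lambda d+o_1(d).
\]
Then the weights are $5$-hidden from $R$.
\end{lemma}

The proof is given in Appendix~\ref{app:hide}.

\subsection{A cavity lemma for data-dependent priors}

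\begin{definition}[Spread law]
A law of a pair $(\Theta,v)\in\R^{d\times K}\times\R^d$ is \emph{$(j,\rho)$-spread} if $\|\Theta\|_{\op}^2\le2d$ and $\|v\|\le\rho\sqrt d$ almost surely, and each $\Theta a$, $a\in\cN$, has density at most $1/\Vol_j(a)$.
\end{definition}

Spread laws arise by truncation. For a density $\nu$ of $\Theta$, let $\nu^a$ be the density of $\Theta a$, and put
\[
\cT_j(\nu)=\bigl\{\Theta:\ \|\Theta\|_{\op}^2\le2d,\ \ \nu^a(\Theta a)\le1/\Vol_j(a)\text{ for all }a\in\cN\bigr\}.
\]
The set $\{\nu^a>1/\Vol_j(a)\}$ has volume at most $\Vol_j(a)$. We shall use two immediate consequences.
\begin{itemize}
\item[(T1)] If $\nu$ is determined by a record from which the weights are $j$-hidden, then $\Pr(\Theta\in\cT_j(\nu))\to1$.
\item[(T2)] If $\nu(\cT_j(\nu))\ge e^{-\delta d/2}$, then under $\nu$ conditioned on $\cT_j(\nu)$, each $\Theta a$ has density at most $1/\Vol_{j-1}(a)$.
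\end{itemize}

\begin{lemma}[One example]\label{lem:row}
There are constants $\varrho,C>0$ such that the following hold for large $d$.
\begin{enumerate}
\item For every subspace $S$ of dimension at most $\varrho d$, there are sets $B_{S,a}$ of volume at most $e^{-\delta d/4}\Vol_2(a)$ with the following property. If $\|\Theta\|_{\op}^2\le2d$ and $\Theta^\top P_S^\perp\Theta\not\succeq dV$, then $\Theta a\in B_{S,a}$ for some $a\in\cN$.
\item Let $\mu$ be $(2,\rho)$-spread. Let $\phi(z,w)\in[-1,1]$ be $\Lambda$-Lipschitz in $w\in\R$, with $\phi_V\le-\Lambda\rho$ everywhere. Then every random vector $x\in\R^d$ satisfies
\[
\E\Bigl(\int\phi(\Theta^\top x,v^\top x)\,d\mu\Bigr)_+\le\frac{C(1+\KL(x))}{d}.
\]
\end{enumerate}
\end{lemma}

The classical cavity method treats one example as independent of a measure built from the others. Here a single stored sum can determine an example from the others, so that independence fails. The next lemma tolerates any dependence of size $o(d^2)$.

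\begin{lemma}[Robust cavity lemma]\label{lem:cavity}
Let $\psi(y,z,w)$ be bounded and Lipschitz in $(z,w)$, with $(p\psi)_V\le-\eta<0$ everywhere. There are $\rho\in(0,1]$ and $C$ such that the following holds for large $d$.

Let $k\le d$ satisfy $(3/p_{\min})^k\le e^{\delta d/2}$. Fix labels $y_1,\dots,y_k$ and a $(3,\rho)$-spread law $\mu$. Let $Z$ be any random $k\times d$ matrix, with rows $x_j^\top$. Given $Z$, draw $(\Theta,v)$ from the law proportional to $\prod_jp(y_j|\Theta^\top x_j)\,d\mu$. Then for every $\tau\in(0,1)$,
\[
\E\Bigl(\sum_{j=1}^k\psi(y_j,\Theta^\top x_j,v^\top x_j)\Bigr)_+
\le C\Bigl(\sqrt\tau\,d\,(1+\E\|Z\|_{\op})+\frac{\KL(Z)}{\tau d}+1\Bigr).
\]
\end{lemma}

Informally, the pre-activations behave like Gaussians of covariance at least $V$, reweighted by the likelihood. Their means are arbitrary, and an adaptive learner can influence them. It cannot influence the empirical distribution of all $n$ pairs $(y_i,z_i)$. The next lemma converts functions of the means into functions of those pairs.

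\begin{lemma}[Majorants]\label{lem:major}
Let $h:\R^K\to\R$ be bounded and continuous, and let $\eta>0$. There is a bounded Lipschitz function $f$ with $f_V\ge h$ everywhere and $\E f(z)\le\E h(\omega_V)+\eta$.
\end{lemma}

These three lemmas are proved in Appendices~\ref{app:row}, \ref{app:cavity} and~\ref{app:major}.

\subsection{Propagation along the computation}

Consider a practical learner with at most $Td$ reads. For $\epsilon>0$, cut its run into consecutive \emph{slots} of at most $\epsilon d$ reads. Before them, insert $t_0$ slots that read the parts of a fixed partition of the examples and leave the state unchanged. Allowing empty slots, we may take $t_0$ and the total number $t_*$ of slots to be independent of $d$.

Let $I_u$ be the set of indices read in slot $u$. The \emph{transcript} $M_t$ consists of all labels, the sets $I_1,\dots,I_t$, and the states at the ends of these slots. It takes $e^{o(d^2)}$ values. For a set $\sigma$ of slots, put $N_\sigma=\bigcup_{u\in\sigma}I_u$.

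\begin{proposition}[The weights stay hidden]\label{prop:hidden}
There are $D\in\mathbb N$ and $\epsilon>0$ such that the weights are $5$-hidden from $(M_t,X_{N_\sigma})$ for every $t_0\le t\le t_*$ and every $\sigma\subseteq\{1,\dots,t\}$ with $|\sigma|\le D$.
\end{proposition}

The proof is given in Appendix~\ref{app:hidden}. Each induction step weakens the level from $V_5$ to $V$, and then recovers $V_5$ through~\eqref{eq:slack}. The approximation errors therefore do not accumulate over the slots.

\section{Related work}\label{sec:related}

\subsection{Optimality of message passing}

Celentano, Montanari and Wu~\cite{CMW} proved that AMP is optimal among general first-order methods with a bounded number of iterations; see also~\cite{MWu}. These methods alternate products by the data matrix with row-wise nonlinearities. Troiani et al.~\cite{Troiani} describe the resulting thresholds for multi-index models. Montanari and Wein~\cite{MWein} proved optimality among constant-degree polynomials in rank-one matrix estimation. Recent work allows growing degree~\cite{Li}, up to any sublinear degree in the spiked Wigner model under a stability assumption~\cite{Fu}. Manoel et al.~\cite{Manoel} analyze optimal streaming inference among procedures that retain coordinate-wise marginals. Each of these results restricts the form of the estimator. Theorem~\ref{thm:main} restricts only its reads and its memory.

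\subsection{Memory-bounded learning}

Raz~\cite{Raz} established a quadratic memory requirement for learning parities from a stream. Extensions cover continuous regression~\cite{SSV} and a bounded number of passes~\cite{LTWY}. Recent advances include the optimal dependence on precision in one-pass Gaussian regression~\cite{OpenAI}, where posterior replicas are also used, and a framework based on high moments of likelihood ratios~\cite{MST}. Multi-pass bounds for planted problems follow from communication and information complexity~\cite{DH,GHPS}. Many of these results allow far more than $O(d)$ examples. To our knowledge, none lets the learner decide which example to read next, and none identifies the AMP error.

\subsection{Branching programs and information-theoretic tools}

Cutting a computation into slots and grouping the inputs by the slots that read them is standard in time--space tradeoffs~\cite{BRS,BJS,Ajtai,BSSV}, and we take this device from that literature. Those proofs go on to find a large combinatorial rectangle on which the output is constant. We instead account for the contribution of almost every example, which is what yields the exact threshold.

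Bounding the Fisher information of a transcript through the conditional mean of the score follows Barnes, Han and \"Ozg\"ur~\cite{BHO}. In their communication model the players' data stay conditionally independent, whereas overlapping reads destroy this independence. Lemma~\ref{lem:row} is a one-sided version of the Gaussian behavior of random projections~\cite{DF}. The replacement of one example at a time in Lemma~\ref{lem:cavity} comes from the cavity method~\cite{Talagrand}.

\section{Conclusion}

For networks with a narrow Gaussian first layer, the gradient energy of the smoothed loss sets the limit of practical learnability. When the associated fixed point is stable, improving on it requires superlinearly many reads or memory comparable to the dataset, whatever the optimizer, student architecture or sampling scheme.

The result has several limitations. It assumes Gaussian inputs and weights, a fixed first-layer width, and smooth label probabilities bounded away from zero. It covers $O(n)$ reads of whole examples and makes no claim about general polynomial-time algorithms. When $V_*$ is unstable, Theorem~\ref{thm:main} still applies to every barrier, but we do not prove a matching upper bound. Non-Gaussian priors and the best error at a prescribed number of adaptive reads are natural next questions.

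\appendix
\section{Appendix}

The proofs in Appendices~\ref{app:hide}--\ref{app:hidden} do not use the results of Section~\ref{sec:limits}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Proposition~\ref{prop:hidden} with $\sigma=\emptyset$, the weights are $5$-hidden from $M=M_{t_*}$, which determines the output.

\textbf{Part 1.} We have $\|\Theta\|_{\op}^2\le2d$ with probability tending to one, and $\Pr(\Theta a\in B_{S,a})\to0$ for each $a\in\cN$. Lemma~\ref{lem:row}(1) gives the claim. For an estimator $\hat\Theta$, take $S$ to be its column span and use $\|\hat\Theta-\Theta\|_F\ge\|P_S^\perp\Theta\|_F$.

\textbf{Part 2.} Let $\nu$ be the posterior given $M$, and put $\bar p=\int p(\cdot|\Theta^\top x)\,d\nu=\E[y\mid x,M]$. The Fenchel--Young inequality gives
\[
\E\,d_\Phi(y,f(x))\ge\E\Phi(y)-\E\Phi(\bar p).
\]
Since $\Theta^\top x$ converges in law to $N(0,I_K)$, we have $\E\Phi(y)\to\E\Phi(Y)$.

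Fix $\eta>0$. Choose finitely many affine functions $\ell_i\le\Phi$ with $\Phi\le\max_i\ell_i+\eta$ on the simplex. Apply Lemma~\ref{lem:major} to $h(\omega)=\Phi(p_V(\cdot|\omega))$, and call the resulting function $\Psi$. The bounded functions $\phi_i(z)=\ell_i(p(\cdot|z))-\Psi(z)$ satisfy $(\phi_i)_V\le0$.

By (T1), $\nu(\cT_5(\nu))\to1$ in probability. By (T2), with probability tending to one, $\nu$ conditioned on $\cT_5(\nu)$ is $(2,0)$-spread when we set $v=0$. The input $x$ is independent of $M$ and has law $\gamma$. Lemma~\ref{lem:row}(2), applied to a positive multiple of $\phi_i$, therefore gives $\E(\int\phi_i(\Theta^\top x)\,d\nu)_+\to0$. Hence
\[
\E\Phi(\bar p)\le\E\Psi(\Theta^\top x)+\eta+o(1)\le\E\Phi(p_V(\cdot|\omega_V))+2\eta+o(1).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

\begin{proof}
Both $\tr V$ and $\Ent_\Phi(Y|\omega_V)$ are continuous in $V$. The lower bounds follow by applying Theorem~\ref{thm:main} to barriers tending to $V_*$.

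One iteration in Lemma~\ref{lem:se} takes one pass and stores $O(d)$ numbers. For bounded $\|X\|_{\op}$, it is Lipschitz with a constant independent of $d$. Rounding all stored numbers to precision $d^{-3}$ thus preserves the conclusion of that lemma and uses $O(d\log d)$ bits. After projection onto the Frobenius ball of radius $\sqrt{2Kd}$, the estimator $W^t$ has normalized mean squared error tending to $\tr V^{(t)}$.

For prediction, fix $\eta>0$. Since $d_\Phi(q,\nu)$ is continuous in $q$ and convex in $\nu$, with infimum zero over $\nu$, a partition of unity gives a continuous map $\nu(q)$ on the simplex with $d_\Phi(q,\nu(q))\le\eta$. Take $f(x)=\nu(p_{V^{(t)}}(\cdot|(W^t)^\top x))$. The pair $(\Theta^\top x,(W^t)^\top x)$ converges in law to $(z,\omega_{V^{(t)}})$, so the limiting risk is at most $\Ent_\Phi(Y|\omega_{V^{(t)}})+\eta$. Now let $t\to\infty$ and $\eta\to0$.

Finally, $V_*(\alpha)$ is non-increasing in $\alpha$, and hence continuous outside a countable set. Let $\alpha$ be a continuity point with $V_*(\alpha)\prec I$. For $\alpha'>\alpha$, the matrix $V'=V_*(\alpha')$ satisfies $V'\prec I$, so $\cE(V')\succ0$. Thus $V'=F_{\alpha'}(V')\prec F_\alpha(V')$. These barriers tend to $V_*(\alpha)$ as $\alpha'\downarrow\alpha$.
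\end{proof}

\subsection{Proof of Corollary~\ref{cor:example}}\label{app:example}

\begin{proof}
We have $\partial_1\partial_2\partial_3\varphi(0)=-16$, so $\varphi\not\equiv0$ and $H_0<\log2$.

Take $V=(1-q)I$ with $0<q\le1/2$. The function $p(y|\cdot)-1/2$ is odd in each coordinate, and so is $p_V(y|\cdot)-1/2$. The first and second derivatives of $p_V$ therefore vanish at the origin. Its third derivatives are bounded uniformly in $q$. Consequently $\|\nabla\log p_V(y|\omega)\|\le C\|\omega\|^2$ and $\cE(V)\preceq C'q^2I$. For every $\alpha$, the matrix $V$ is thus a barrier when $q$ is small. Theorem~\ref{thm:main}(2), with $q\to0$, gives the bound $\log2$.

The loss on $\mathcal B$ is bounded. For $\alpha\ge1$, with probability tending to one, the empirical and test risks are $C/\sqrt d$-Lipschitz in the first layer, with $C$ independent of $\alpha$. Here we use $\|X\|_{\op}\le3\sqrt\alpha$. The set $\mathcal B$ has an $r\sqrt d$-net of size $e^{C_rd}$. Hoeffding's inequality on this net shows that the two risks differ by at most $C(r+\sqrt{C_r/\alpha})$ throughout $\mathcal B$, with probability tending to one. Choose $r$ small and then $\alpha$ large.

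The true network belongs to $\mathcal B$ with probability tending to one, and its test risk tends to $H_0$. Together with the bound $\log2$, this proves Part~2. For Part~1, minimize the empirical risk over the net to accuracy $o(1)$. This can be done by storing all inputs to precision $d^{-2}$. It can also be done by making one pass for each element of the net and retaining the best index.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
Fix $a\in\cN$, and let $f$ be the density of $\Theta a$ given $R$. Translating $\Theta$ by $uc^\top$ translates $\Theta a$ by $u$. Integration by parts under the posterior given all the data therefore yields
\[
\nabla\log f(\Theta a)=\E[\Gamma\mid\Theta a,R].
\]
By Jensen's inequality, $\|\nabla\log f(\Theta a)\|^2\le\lambda d+o_1(d)$.

Choose $a^\top V_5a<w_1<w_2<1/\lambda$. Let $\chi:\R\to[0,1]$ be smooth, equal to zero below $-\frac12\log(2\pi ew_2)$ and equal to one above $-\frac12\log(2\pi ew_1)$. The function $\chi(d^{-1}\log f)\sqrt f$ vanishes outside a set of volume at most $(2\pi ew_2)^{d/2}$. Apply Lemma~\ref{lem:info}(1) to it and average over $R$. With $\chi$ and $\chi'$ evaluated at $d^{-1}\log f(\Theta a)$, we obtain
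\[
\frac d{w_2}\E\chi^2\le\E\bigl[(\chi+2\chi'/d)^2\|\nabla\log f(\Theta a)\|^2\bigr]\le\lambda d\,\E\chi^2+o(d).
\]
Hence $\E\chi^2\to0$, so $f(\Theta a)\le(2\pi ew_1)^{-d/2}$ with probability tending to one. If $B_R$ has volume at most $\Vol_5(a)$, it follows that
\[
\Pr(\Theta a\in B_R)\le o(1)+(a^\top V_5a/w_1)^{d/2}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:row}}\label{app:row}

\begin{proof}
\textbf{Part 1.} Put
\[
B_{S,a}=\{u:\ \|u\|^2\le2d,\ \ \|P_S^\perp u\|^2\le d\,a^\top V_1a\}.
\]
The required property follows from~\eqref{eq:netchoice}. A ball of radius $r$ in $\R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Applying this in $S$ and in $S^\perp$, we find that $B_{S,a}$ has volume at most $e^{\delta d/4}\Vol_1(a)=e^{-\delta d/4}\Vol_2(a)$ when $\varrho$ is small.

\textbf{Part 2.} Write $m(x)=\int\phi(\Theta^\top x,v^\top x)\,d\mu$ and $r=\lfloor\varrho d/(K+1)\rfloor$. First let $x\sim\gamma$. Draw $(\Theta_l,v_l)_{l\le r}$ independently from $\mu$, and put $\phi_l=\phi(\Theta_l^\top x,v_l^\top x)$.

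Let $S$ be the span of the columns of the first $l-1$ pairs. Condition on the first $l$ pairs and on the projection of $x$ onto $S$. This determines $\phi_1,\dots,\phi_{l-1}$. The vector $\Theta_l^\top x$ is now Gaussian with covariance $\Theta_l^\top P_S^\perp\Theta_l/d$, and $v_l^\top x$ has variance at most $\rho^2$. Replacing $v_l^\top x$ by its conditional mean changes the conditional expectation of $\phi_l$ by at most $\Lambda\rho$. If the covariance dominates $V$, that expectation is therefore nonpositive.

By Part~1, given the past, the covariance condition fails with probability at most $\pi_d=|\cN|e^{-\delta d/4}$. Since $0\le1+\phi_l\le2$, successive conditioning gives
\[
\int(1+m)^r\,d\gamma=\E\prod_{l=1}^r(1+\phi_l)\le(1+\pi_d)^r\le2
\]
for large $d$. Thus $\int(1+m_+)^r\,d\gamma\le3$. For a general random vector $x$, Lemma~\ref{lem:info}(2) gives
\[
r\,\E\log(1+m(x)_+)\le\KL(x)+\log3.
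\]
The claim follows from $m_+\le2\log(1+m_+)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cavity}}\label{app:cavity}

\begin{proof}
Choose $\beta>0$ so small that $\phi=e^{\beta\psi}-1$ satisfies $|\phi|\le1/2$ and $(p\phi)_V\le-\beta\eta/2$. Choose $\rho\le1$ so that $p\phi$ satisfies the hypothesis of Lemma~\ref{lem:row}(2) for every label. Write $p_j,\phi_j,\psi_j$ for the values of these functions at example $j$, and define
\[
\mathcal A(Z)=\log\int\prod_jp_j(1+\phi_j)\,d\mu-\log\int\prod_jp_j\,d\mu.
\]
Then $\E[\exp(\beta\sum_j\psi_j)\mid Z]=e^{\mathcal A(Z)}$. By Jensen's inequality,
\begin{equation}\label{eq:c1}
\beta\,\E\Bigl(\sum_j\psi_j\Bigr)_+\le\E\mathcal A(Z)_++\log2.
\end{equation}

\textbf{Adding noise.} Let $Z'=\sqrt{1-\tau}\,Z+\sqrt\tau\,\Xi$, with $\Xi\sim\gamma$ independent of $Z$. On the support of $\mu$, the logarithms of both products are $Cd$-Lipschitz in $Z$ for the operator norm. Since $\E\|\Xi\|_{\op}\le2$,
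\begin{equation}\label{eq:c2}
\E|\mathcal A(Z)-\mathcal A(Z')|\le C\sqrt\tau\,d\,(1+\E\|Z\|_{\op}).
\end{equation}
Let $\Delta_j$ be the expected relative entropy, with respect to $\gamma$, of the law of row $j$ of $Z'$ given \emph{all other rows}. The Fisher informations of these conditional laws sum, in expectation, to $\mathcal J(Z')$. Lemma~\ref{lem:info}(3) therefore gives
\begin{equation}\label{eq:c3}
\sum_j\Delta_j\le\tfrac12\mathcal J(Z')\le\KL(Z)/\tau.
\end{equation}

\textbf{Replacing one example at a time.} Evaluate all functions at $Z'$, and let $\mu_j$ be the probability law proportional to
\[
\prod_{i<j}p_i(1+\phi_i)\prod_{i>j}p_i\,d\mu.
\]
It depends only on $Z'_{-j}$. Its density with respect to $\mu$ is at most $(3/p_{\min})^k\le e^{\delta d/2}$, so it is $(2,\rho)$-spread. Telescoping gives
\[
\mathcal A(Z')=\sum_j\log\Bigl(1+\frac{\int p_j\phi_j\,d\mu_j}{\int p_j\,d\mu_j}\Bigr)
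\le\frac1{p_{\min}}\sum_j\Bigl(\int p_j\phi_j\,d\mu_j\Bigr)_+.
\]
Lemma~\ref{lem:row}(2), applied conditionally on $Z'_{-j}$, yields $\E\mathcal A(Z')_+\le C\sum_j(1+\Delta_j)/d$. Combining this with~\eqref{eq:c1}--\eqref{eq:c3} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:major}}\label{app:major}

\begin{proof}
The functions $u_V$ with $u\in C_c^\infty(\R^K)$ are uniformly dense in $C_0(\R^K)$. Indeed, a finite signed measure that annihilates them has zero convolution with a Gaussian, and hence has zero Fourier transform.

Let $m=\sup h$. Choose a continuous, compactly supported $\chi$ with values in $[0,1]$ such that $\E[(m-h)(1-\chi)](\omega_V)\le\eta/3$. Choose $u\in C_c^\infty$ with $\|u_V-(m-h)\chi\|_\infty\le\eta/3$, and put $f=m+\eta/3-u$. Then
\[
h\le f_V\le h+(m-h)(1-\chi)+2\eta/3.
\]
Since $\E f(z)=\E f_V(\omega_V)$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

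\begin{proof}
We use induction on $t$ and verify the hypothesis of Lemma~\ref{lem:hide}. We work with one $a\in\cN$. Since $\cN$ is finite, the constants $\eta,D,\epsilon,\kappa$ below can be chosen to serve all of its elements.

\medskip\noindent\textbf{Step 1: Test function and constants.}
Let $L\ge1$ bound $|s(y,z)|$, and let $\eta>0$. For each label $y$, apply Lemma~\ref{lem:major} to $(c^\top\nabla p_V)^2/p_V+\eta$ and divide the result by $p(y|\cdot)$. This gives a bounded Lipschitz function $\Psi(y,z)$ with
\begin{equation}\label{eq:Psi}
(p\Psi)_V\ge\frac{(c^\top\nabla p_V)^2}{p_V}+\eta,
\qquad \E\Psi(Y,z)\le c^\top\cE(V)c+2|\cY|\eta.
\end{equation}
Let $\bar w$ be the point of $[-L,L]$ nearest to $w$, and put
\[
\psi(y,z,w)=2\bar w\,s(y,z)-\bar w^2-\Psi(y,z).
\]
Since $(ps)_V=c^\top\nabla p_V$, we have $(p\psi)_V\le-\eta$. Let $\rho$ be given by Lemma~\ref{lem:cavity}, and put $\Lambda=L^2/\rho^2$.

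We choose, in this order, $\eta$ small, $D$ large, $\epsilon$ small and $\kappa\in(0,\epsilon)$ small. With $k=\lfloor\kappa d\rfloor$, we require
\begin{equation}\label{eq:thin}
\binom nk\le e^{\delta d/2},\qquad(3/p_{\min})^k\le e^{\delta d/2}.
\end{equation}
The remaining requirements appear in Steps~2 and~7.

\medskip\noindent\textbf{Step 2: The case $t=t_0$.}
Here the transcript contains no information beyond the labels, and $N=N_\sigma$ is a fixed set of size at most $D\epsilon d$. Thus
\[
\E[\Gamma\mid\Theta,M_{t_0},X_N]=-\Theta c+X_N^\top s_N+\sum_{i\notin N}\E[s_ix_i\mid\Theta,y_i].
\]
Given $\Theta$, the terms of the last sum are independent. They are centered because $\E[s_i\mid\Theta,x_i]=0$, and each has norm at most $L/(p_{\min}\sqrt d)$. Their sum has bounded second moment. Also $\|X_N^\top s_N\|\le L\|X\|_{\op}\sqrt{D\epsilon d}$. When $D\epsilon$ is small, \eqref{eq:slack} and Lemma~\ref{lem:hide} give the claim.

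\medskip\noindent\textbf{Step 3: Groups and their conditional laws.}
Assume the claim at time $t$. Fix $\sigma_0\subseteq\{1,\dots,t+1\}$ with $|\sigma_0|\le D$, and put
\[
J=I_{t+1}\cup N_{\sigma_0},\qquad R=(M_t,J,X_J).
\]
The record $R$ determines $(M_{t+1},X_{N_{\sigma_0}})$, so it suffices to prove that the weights are $5$-hidden from $R$.

Fix values of $M_t$ and $J$. Whether slot $u$, started in the prescribed state, reads exactly $I_u$ and ends in the prescribed state depends only on $X_{I_u}$. Let $A_u(X_{I_u})$ be the indicator of this event. Likewise, whether running slot $t+1$ and then reading $N_{\sigma_0}$ visits exactly $J$ has an indicator $A(X_J)$. On the event that $(M_t,J)$ takes the fixed values, the density of $(\Theta,X)$ with respect to the product of their Gaussian laws is
\begin{equation}\label{eq:factor}
\prod_{i=1}^np(y_i|z_i)\;\prod_{u\le t}A_u(X_{I_u})\;A(X_J).
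\end{equation}

The \emph{trace} of an index $i$ is the nonempty set $\{u\le t:i\in I_u\}$. Discard the indices in $J$ and those whose trace has more than $D$ elements. By a fixed rule, split the remaining indices of each trace into \emph{groups} of size $k$, discarding fewer than $k$ per trace, and number the groups. Their number is bounded independently of $d$. The sizes of all traces sum to at most $n+Td$, so the union $U$ of the groups satisfies
\begin{equation}\label{eq:exception}
n-|U|\le\vartheta d+o(d),\qquad
\vartheta=(D+1)\epsilon+\frac{\alpha+T}{D}+2^{t_*}\kappa.
\end{equation}

Let $\cG$ be the information in $(\Theta,R)$. For a group $G$ with trace $\sigma$, let $\cF_G\supseteq\cG$ be the information in $(\Theta,M_t,J,X_{-G})$. By~\eqref{eq:factor}, the law of $X_G$ given $\cF_G$ is proportional to
\begin{equation}\label{eq:local}
\prod_{i\in G}p(y_i|z_i)\prod_{u\in\sigma}A_u(X_{I_u})\;\gamma(dX_G).
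\end{equation}
It depends only on $\Theta$ and on the local record $\cL=(M_t,G,X_{N_\sigma\setminus G})$.

\medskip\noindent\textbf{Step 4: Centered local vectors.}
Define
\begin{gather*}
v_G=\operatorname*{arg\,min}_{v\in\R^d}\Bigl\{\E\bigl[\|s_G-X_Gv\|^2\mid\cF_G\bigr]+\frac{\Lambda k}{d}\|v\|^2\Bigr\},\\
h_G=X_Gv_G,\qquad e_G=s_G-h_G,\qquad Q_G=X_G^\top e_G-\frac{\Lambda k}{d}v_G.
\end{gather*}
Let $h,e\in\R^U$ collect these vectors. By~\eqref{eq:local}, $v_G$ is a function of $(\Theta,\cL)$. Comparison with $v=0$ gives
\begin{equation}\label{eq:ridge}
\|v_G\|\le\rho\sqrt d,\qquad\E[\|e_G\|^2\mid\cF_G]\le L^2k.
\end{equation}
The first-order condition for $v_G$ is $\E[Q_G\mid\cF_G]=0$. Its inner product with $v_G$ shows that $\E[\langle h_G,e_G\rangle\mid\cF_G]\ge0$. Since $|s_i|\le L$, we have $2h_is_i-h_i^2\le2\bar h_is_i-\bar h_i^2$. Therefore
\begin{equation}\label{eq:h}
\E[\|h\|^2\mid\cG]\le\E\Bigl[\sum_{i\in U}(2h_is_i-h_i^2)\Bigm|\cG\Bigr]
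\le\E\Bigl[\sum_{i\in U}\bigl(\psi(y_i,z_i,h_i)+\Psi(y_i,z_i)\bigr)\Bigm|\cG\Bigr].
\end{equation}

\medskip\noindent\textbf{Step 5: Additivity.}
Write $G\sim G'$ if the traces of $G$ and $G'$ intersect, including the case $G=G'$. If $G\not\sim G'$, then $Q_{G'}$ does not depend on $X_G$ and is $\cF_G$-measurable. So is $\Gamma-X_G^\top s_G$. Since each $Q_G$ is centered given $\cF_G$,
\begin{align}
\|\E[\Gamma\mid\cG]\|^2
&\le\E\Bigl[\bigl\|\Gamma-\textstyle\sum_GQ_G\bigr\|^2\Bigm|\cG\Bigr]\notag\\
&=\E\Bigl[\|\Gamma\|^2-2\sum_G\langle Q_G,X_G^\top s_G\rangle+\sum_{G\sim G'}\langle Q_G,Q_{G'}\rangle\Bigm|\cG\Bigr].\label{eq:expand}
\end{align}

For a union $B$ of groups with $|B|\le\epsilon d$, put $Q_B=\sum_{G\subseteq B}Q_G$. By~\eqref{eq:ridge},
\[
\|Q_B-X_B^\top e_B\|\le\Lambda\rho|B|/\sqrt d\le\Lambda\rho\sqrt{\epsilon|B|}.
\]
On the event in Lemma~\ref{lem:rip}, it follows that
\begin{equation}\label{eq:iso}
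\bigl|\|Q_B\|^2-\|e_B\|^2\bigr|+2\bigl|\langle Q_B,X_B^\top s_B\rangle-\langle e_B,s_B\rangle\bigr|
\le\zeta\,(\|e_B\|^2+|B|).
\end{equation}
Here $\zeta$ depends only on $\epsilon,\alpha,L,\rho$, and tends to zero with $\epsilon$.

For a nonempty set $\Sigma$ of slots, let $B_\Sigma$ be the union of the groups whose trace contains $\Sigma$. It lies within a single set $I_u$, so $|B_\Sigma|\le\epsilon d$. Inclusion--exclusion gives
\[
\sum_{G\sim G'}\langle Q_G,Q_{G'}\rangle=\sum_{\Sigma\ne\emptyset}(-1)^{|\Sigma|+1}\|Q_{B_\Sigma}\|^2,
\qquad
\|e\|^2=\sum_{\Sigma\ne\emptyset}(-1)^{|\Sigma|+1}\|e_{B_\Sigma}\|^2.
\]
Each index lies in fewer than $2^D$ of the sets $B_\Sigma$. Apply~\eqref{eq:iso} to these sets and to the individual groups. The last two terms in~\eqref{eq:expand} then sum to at most
\[
-2\langle e,s_U\rangle+\|e\|^2+2^D\zeta(\|e\|^2+n)
=\|h\|^2-\|s_U\|^2+2^D\zeta(\|e\|^2+n).
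\]
Outside the event in Lemma~\ref{lem:rip}, all these terms are bounded by $Cd(1+\|X\|_{\op})^4$ and contribute $o_1(d)$.

Given $\Theta$, the vectors $s_ix_i$ are independent and centered. Hence $\sum_{i\ne j}s_is_jx_i^\top x_j$ and $\sum_is_i\,c^\top z_i$ both have second moment $O(d)$. Since $\|x_i\|^2\to1$ and $\|\Theta c\|^2/d\to\|c\|^2$ in $L^1$, we get
\[
\|\Gamma\|^2\le d\|c\|^2+\|s\|^2+o_1(d).
\]
Together with~\eqref{eq:exception} and~\eqref{eq:ridge}, this proves
\begin{equation}\label{eq:additive}
\|\E[\Gamma\mid\cG]\|^2\le d\|c\|^2+\E[\|h\|^2\mid\cG]+\bigl(L^2\vartheta+2^D\zeta\alpha(L^2+1)\bigr)d+o_1(d).
\end{equation}

\medskip\noindent\textbf{Step 6: Applying the cavity lemma.}
We claim that
\begin{equation}\label{eq:psi}
\sum_{i\in U}\psi(y_i,z_i,h_i)\le o_1(d).
\end{equation}
It suffices to treat the $l$-th group $G$ for fixed $l$, on the event that this group exists. Let $\sigma$ be its trace and $\cL$ its local record. We check the hypotheses of Lemma~\ref{lem:cavity} conditionally on $\cL$, with $Z=X_G$.

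\emph{Form of the posterior.} Sum~\eqref{eq:factor} over the sets $J$ for which the $l$-th group is $G$, and integrate out $X_{-N_\sigma}$. The factors $A(X_J)$ and $A_u$ with $u\notin\sigma$ do not involve $X_G$. The factors $A_u$ with $u\in\sigma$ involve neither $\Theta$ nor $X_{-N_\sigma}$. The posterior given $(\cL,X_G)$ is therefore proportional to
\begin{equation}\label{eq:posterior}
\nu(\Theta)\prod_{i\in G}p(y_i|\Theta^\top x_i),
\end{equation}
where the probability density $\nu$ depends only on $\cL$. In particular, the effect of the adaptive selection of $G$ is absorbed into $\nu$.

\emph{Spread.} The weights are $4$-hidden from $\cL$. To see this, let $B_\cL$ have volume at most $\Vol_4(a')$, where $a'\in\cN$. For each of the boundedly many traces $\sigma$, take the union of $B_\cL$ over all candidate $k$-sets $G$ with that trace. The union is determined by $(M_t,X_{N_\sigma})$ and has volume at most $\Vol_5(a')$, by~\eqref{eq:thin}. The induction hypothesis applies to it.

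Put $\cT=\cT_4(\nu)$. By (T1), $\Pr(\Theta\notin\cT)\to0$. If $\nu(\cT)<p_{\min}^k/2$, then~\eqref{eq:posterior} gives $\Pr(\Theta\notin\cT\mid\cL)\ge1/2$. Hence, outside an event of vanishing probability,
\[
\nu(\cT)\ge p_{\min}^k/2\ge e^{-\delta d/2}.
\]
In that case let $\mu$ be the law of $(\Theta,v_G(\Theta,\cL))$ when $\Theta\sim\nu(\cdot\mid\cT)$. By (T2) and~\eqref{eq:ridge}, $\mu$ is $(3,\rho)$-spread.

\emph{Relative entropy.} Fix a value of $(M_t,G)$, and let $\pi$ be its probability given $X_{N_\sigma\setminus G}$. The rows of $X$ are independent, so the law of $X_G$ given $\cL$ has density at most $1/\pi$ with respect to $\gamma$. Its expected relative entropy is at most
\[
\sum\E\Bigl[\pi\log\frac1\pi\Bigr]\le\sum(\E\pi)\log\frac1{\E\pi}=o(d^2).
\]
The sums range over the $e^{o(d^2)}$ values of $(M_t,G)$, and $\sum\E\pi\le1$. This is the only use of the memory bound.

Now apply Lemma~\ref{lem:cavity} and average over $\cL$. The events excluded above, including $\{\Theta\notin\cT\}$, contribute $o(d)$ because $\psi$ is bounded. Since $\|X_G\|_{\op}\le\|X\|_{\op}$, we obtain
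\[
\E\Bigl(\sum_{i\in G}\psi(y_i,z_i,h_i)\Bigr)_+\le C\sqrt\tau\,d+o(d)
\]
for every fixed $\tau\in(0,1)$. This proves~\eqref{eq:psi}.

\medskip\noindent\textbf{Step 7: Closing the induction.}
The law of large numbers applies to the sum of $\Psi(y_i,z_i)$ over all $n$ examples. With~\eqref{eq:Psi} and~\eqref{eq:exception}, it gives
\[
\sum_{i\in U}\Psi(y_i,z_i)\le\bigl(\alpha c^\top\cE(V)c+2\alpha|\cY|\eta+\|\Psi\|_\infty\vartheta\bigr)d+o_1(d).
\]
Combining this with~\eqref{eq:h}, \eqref{eq:additive} and~\eqref{eq:psi}, we find that $\|\E[\Gamma\mid\Theta,R]\|^2\le\lambda d+o_1(d)$, where
\[
\lambda=\|c\|^2+\alpha c^\top\cE(V)c+2\alpha|\cY|\eta+(L^2+\|\Psi\|_\infty)\vartheta+2^D\zeta\alpha(L^2+1).
\]
The choice of $\eta$ fixes $\Psi$ and $\rho$. Choosing $D$, $\epsilon$ and $\kappa$ afterwards, in that order, makes the last three terms as small as we wish, uniformly in $t$. By~\eqref{eq:slack}, we can thus ensure $\lambda<1/(a^\top V_5a)$ for every $a\in\cN$. Lemma~\ref{lem:hide} shows that the weights are $5$-hidden from $R$. Since $t_*$ does not depend on $d$, this completes the induction.
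\end{proof}

\end{document}
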